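\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\barf}{\bar f}
\newcommand{\jxi}{\langle\xi\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
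\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{The Bias of Constant-step Stochastic Approximation with\\ Markovian Noise on Cycles and Strange Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time averages of stochastic approximation with constant step-size $\alpha$ and parameter-dependent Markovian noise. Allmeier and Gast showed that their bias is $\alpha V+O(\alpha^2)$ when the averaged ODE has a globally attracting equilibrium. We extend this to ODEs with finitely many attractors whose basins have a dense union. Each attractor may be a sink, a limit cycle or a uniformly hyperbolic strange attractor. For smooth data and a non-degenerate noise covariance, we prove that the long-run average of a function $h$ near an attractor is almost surely $\mu(h)+\alpha V_1+\dots+\alpha^mV_m+O(\alpha^{m+1})$ for every $m$, where $\mu$ is the physical (SRB) measure of the attractor. The noise may take finitely many values. We give a formula for $V_1$, and we show that Richardson--Romberg extrapolation estimates $\mu(h)$ at rate $n^{-1/2+\varepsilon}$, even when the ODE is chaotic.
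\end{abstract}

\section{Introduction}

Many learning and optimization algorithms update a parameter $\theta_n\in\R^d$ by a stochastic approximation (SA) recurrence
\begin{align}\label{eq:model}
\theta_{n+1}=\theta_n+\alpha\,\bigl(f(\theta_n,X_n)+M_{n+1}\bigr).
\end{align}
Here $\alpha$ is a constant step-size, $X_n$ is a Markov chain whose transitions may depend on $\theta_n$, and $M_{n+1}$ is a martingale noise. For small $\alpha$, the iterates follow an averaged ODE $\dot\vartheta=\barf(\vartheta)$. Suppose that this ODE has a linearly stable equilibrium $\theta^*$ that attracts every trajectory. Allmeier and Gast \cite[Theorem~2]{AG} proved that the time average $\bar h_n=n^{-1}\sum_{k<n}h(\theta_k)$ of a smooth function $h$ then satisfies
\begin{align}\label{eq:AG}
\limsup_{n\to\infty}\bigl|\E[\bar h_n]-h(\theta^*)-\alpha V\bigr|\le C\alpha^2
\end{align}
for a computable constant $V$.

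This stability hypothesis excludes many algorithms. Non-convex optimization produces several minima and saddle points. Learning in games produces limit cycles \cite{HMC} and chaos \cite{SAF}. When the ODE does not converge to a point, the natural target of $\bar h_n$ is the long-run average $\mu(h)$ of $h$ along typical solutions. On a chaotic attractor, however, it is not clear that anything like \eqref{eq:AG} should hold. The ODE has uncountably many ergodic invariant measures, and the derivatives of its flow, whose decay drives the proof of \eqref{eq:AG}, grow exponentially.

Our main result (Theorem~\ref{th:main}) is that the expansion holds nevertheless, and to every order. Suppose that the ODE has a hyperbolic attractor (a sink, a limit cycle or a strange attractor) with physical measure $\mu$ and a dense basin. For smooth data and a non-degenerate noise covariance, we prove that for every $m$,
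\begin{align}\label{eq:intro}
\limsup_{n\to\infty}\bigl|\bar h_n-\mu(h)-\alpha V_1-\dots-\alpha^mV_m\bigr|\le C\alpha^{m+1}\qquad\text{almost surely.}
\end{align}
The dynamics outside the basin is arbitrary. With several attractors, each has its own expansion, weighted by the fraction of time spent in its basin. For a globally attracting sink or cycle, the noise may be degenerate and $2m+2$ derivatives suffice, so that \eqref{eq:AG} is a special case.

We also prove a finite-time bound (Theorem~\ref{th:finite}), which justifies extrapolation of any order, and we identify $V_1$ (Theorem~\ref{th:V}). To our knowledge, these are the first expansions of the bias of SA, even to first order, around an attractor that is not a point.

\emph{Roadmap.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. The theorems and two illustrations are in Section~\ref{sec:results}. Section~\ref{sec:proof} reduces the theorems to three propositions. The appendices complete the proofs.

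\section{Related work}\label{sec:related}

The bias of constant-step SA is well understood near a single equilibrium. Its first-order term was computed for stochastic gradient descent (SGD) in \cite{DDB}, for nonlinear SA with exogenous Markovian noise in \cite{HZCX}, and for parameter-dependent Markovian noise in \cite{AG}. Higher-order terms are known for linear SA \cite{HCX} and for SGD \cite{LLRW}. Recent papers treat two time-scales \cite{LBG,MS} and non-differentiable contractions \cite{ZX}. All these results concern a fixed point. The case of several attractors is left open in \cite[Section~3.3]{AG}.

For a general ODE, the limit points of the stationary laws as $\alpha\to0$ are invariant measures of the flow \cite{Ben,FP}; see \cite{Kat} for occupation measures with varying step-sizes. Large deviations indicate which attractors are visited most \cite{FW,AIMM}. These results do not give the correction in $\alpha$.

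Small random perturbations of hyperbolic systems have a long history. Convergence to the SRB measure for diffusion-like perturbations goes back to Kifer \cite{Kif}. Smooth response to noise is known for Anosov diffeomorphisms \cite{GL} and expanding maps \cite{GM}. For flows, the SRB measure depends differentiably on the vector field \cite{BL,Rue}. The work closest to our chaotic case is that of Dyatlov and Zworski \cite{DZ}. They add $\varepsilon\Delta$ to the generator of an Anosov flow and prove that the spectral projections are smooth in $\varepsilon$ down to $\varepsilon=0$. This is the analogue of \eqref{eq:intro} for an Anosov flow driven by a Brownian motion. It does not cover \eqref{eq:model}, which runs in discrete time, has noise with memory, and has a transition operator that need not be smoothing.

We borrow several tools. The reduction to an effective generator is the perturbed test function method \cite{Kus}, combined with the Poisson equation of the noise \cite{BMP}. Error expansions for time averages of numerical schemes come from \cite{TT,MST}. The anisotropic Sobolev spaces and the escape function are those of Faure, Roy and Sj\"ostrand \cite{FRS,FS}, which we adapt to an attractor; open systems are treated in \cite{DG}. The use of such spaces uniformly in a vanishing viscosity is due to \cite{DZ}. Our formula for $V_1$ is modeled on the susceptibility function of \cite{Rue}, and our localization argument follows the pattern of \cite{FW}. The step that we add is an approximate Poisson equation of arbitrarily high order, stabilized by an artificial dissipation. Its solution is singular as $\alpha\to0$, but regular enough to serve as a test function for \eqref{eq:model}.

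\section{Model and preliminaries}\label{sec:model}

\subsection{Model and assumptions on the noise}

For each small $\alpha$, we are given a process $(\theta_n,X_n)$ that is adapted to a filtration $(\cF_n)$ and satisfies \eqref{eq:model}. As in \cite{AG}, $\theta_n$ stays in a compact set $\Theta\subset\R^d$ and $X_n$ in a finite set $\cX$. We write $Y_{n+1}=f(\theta_n,X_n)+M_{n+1}$. The set $\Theta$ and the functions and bounds below do not depend on $\alpha$. Let $m\in\{1,2,\dots,\infty\}$.
\begin{itemize}[leftmargin=3.6em]
\item[(A1)] The $Y_n$ are uniformly bounded, $\E[M_{n+1}\mid\cF_n]=0$, and $\PP(X_{n+1}=x'\mid\cF_n)=K_{X_n,x'}(\theta_n)$.
\item[(A2)$_m$] There are functions $R_j$ for the integers $0\le j\le m$, and a function $Q$ if $m<\infty$, such that
\[
\E\bigl[Y_{n+1}^{\otimes j}\mathbf 1_{\{X_{n+1}=x'\}}\mid\cF_n\bigr]=R_j(\theta_n,X_n,x'),\qquad
\E\bigl[Y_{n+1}^{\otimes(m+1)}\mid\cF_n\bigr]=Q(\theta_n,X_n).
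\]
Here $R_0=K$ and $\sum_{x'}R_1(\cdot,\cdot,x')=f$. These functions are defined for $\theta\in\R^d$ and have bounded continuous derivatives of orders $0,\dots,2m+2$.
\item[(A3)] Each stochastic matrix $K(\theta)$ has a single recurrent class. It may be periodic.
\end{itemize}
We write $\E_{\theta,x}$ for expectations over one step $(Y,X')$ from the state $(\theta,x)$. We only apply it to polynomials in $Y$, for which it is defined by the functions $R_j$ and $Q$.

\subsection{Averaged ODE and hyperbolic attractors}

Let $\pi(\theta)$ be the stationary law of $K(\theta)$. For a function $g(\theta,x)$, put $\bar g(\theta)=\sum_x\pi_x(\theta)g(\theta,x)$, and let $\E_\theta=\sum_x\pi_x(\theta)\E_{\theta,x}$. By (A3), the eigenvalue $1$ of $K(\theta)$ is simple. Hence $\pi$ and $(I-K+\mathbf 1\pi)^{-1}$ are as smooth as $K$, and $\cG g:=(I-K+\mathbf 1\pi)^{-1}(g-\bar g)$ solves the Poisson equation
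\begin{align}\label{eq:poisson}
(I-K)\cG g=g-\bar g,\qquad \overline{\cG g}=0.
\end{align}
Let $G=\cG f$. The variable $\zeta=Y+G(\theta,X')-G(\theta,x)-\barf(\theta)$ is centered under $\E_{\theta,x}$. We define
\[
\Gamma(\theta,x)=\E_{\theta,x}[\zeta\zeta^T],\qquad \Sigma=\bar\Gamma,\qquad b(\theta)=\E_\theta[DG(\theta,X')Y].
\]
The matrix $\Sigma(\theta)$ is the asymptotic covariance of the noise when $\theta$ is frozen.

Let $\phi_t$ be the flow of $\dot\vartheta=\barf(\vartheta)$. An \emph{attractor} is a compact invariant set $\Lambda$ that attracts one of its neighborhoods uniformly. It is Lyapunov stable, its basin is open, and it attracts compact subsets of its basin uniformly. We call it \emph{hyperbolic} if it is of one of three kinds.
\begin{itemize}
\item A \emph{sink}: an equilibrium at which $D\barf$ is Hurwitz.
\item A \emph{cycle}: a periodic orbit whose non-trivial Floquet multipliers have modulus less than $1$.
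\item A \emph{strange attractor}: $\Lambda$ contains no equilibrium, it has a dense orbit, and its periodic orbits are dense in it. Moreover, there are $C,\gamma>0$ and a continuous invariant splitting $\R^d=\R\barf(\theta)\oplus E^s(\theta)\oplus E^u(\theta)$ over $\Lambda$, with $E^u\ne\{0\}$, such that $D\phi_t|_{E^s}$ and $D\phi_{-t}|_{E^u}$ have norm at most $Ce^{-\gamma t}$ for $t\ge0$.
\end{itemize}
A hyperbolic attractor of a $C^2$ flow carries a probability measure $\mu$, called its \emph{physical} or \emph{SRB measure}, such that for all continuous $h$,
\begin{align}\label{eq:SRB}
\lim_{T\to\infty}\frac1T\int_0^Th(\phi_t(\theta))\,dt=\mu(h)\qquad\text{for Lebesgue-almost every $\theta$ in the basin.}
\end{align}
For a sink, $\mu$ is a Dirac mass. For a cycle, it is the time average over one period. For a strange attractor, \eqref{eq:SRB} is a theorem of Bowen and Ruelle \cite[Section~5]{BR}. Our last two assumptions are the following.
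\begin{itemize}[leftmargin=3.6em]
\item[(A4)] There are disjoint hyperbolic attractors $\Lambda_1,\dots,\Lambda_r\subset\Theta$, with basins $\cB_i$ and physical measures $\mu_i$, such that $\Theta$ lies in the closure of $\cB=\bigcup_i\cB_i$.
\item[(A5)] $\Sigma$ is positive definite on every strange $\Lambda_i$. If $\Theta\not\subset\cB$, it is positive definite on all of $\Theta$.
\end{itemize}

\subsection{Discussion of the assumptions and limits}

The setting of \cite{AG} is the case where $m=r=1$, $\Lambda_1$ is a sink and $\Theta\subset\cB$. Assumption (A5) is then void. Assumptions (A1), (A2)$_1$ and (A3) are those of \cite{AG} in the form in which they are used there: the proofs in \cite{AG} rely on bounded increments, and use their function $R$ as the conditional mean of $M_{n+1}$ given $X_{n+1}$.

Assumption (A4) allows saddle points, repellers and any other invariant set with no attracting effect on an open set. For example, the basins of the attractors of a $C^2$ Axiom~A flow have a dense union \cite{BR}.

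Assumption (A5) only involves a covariance. The noise need not have a density, and $(\theta_n,X_n)$ need not be irreducible or even Markov. Neither half of (A5) can be dropped. Without noise, \eqref{eq:model} is Euler's scheme, which can stay at an unstable equilibrium forever. For small $\alpha$, it also has an invariant curve close to any given hyperbolic periodic orbit \cite{Beyn}. If this orbit lies in a strange attractor, the averages along the curve do not approach the SRB measure.

Our results have the following limits. We keep the compactness assumption of \cite{AG}. For strange attractors we require (A2)$_\infty$ and uniform hyperbolicity, so the Lorenz attractor is not covered. When $r>1$, we do not compute the fraction of time spent in each basin.

\subsection{Notations}

Derivatives are taken in $\theta$, and $\|u\|_{C^k}$ is the largest supremum norm of a derivative of order at most $k$. For matrices, $A:B=\sum_{ij}A_{ij}B_{ij}$. The positive constants $c,C$, and those hidden in $O(\cdot)$, may depend on the model, on $h$ and on $m$. They never depend on $\alpha$, on $n$ or on the initial state.

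\section{Main results and illustrations}\label{sec:results}

\subsection{Theoretical results}

Fix an integer $m\ge1$ and a function $h:\R^d\to\R$. The three theorems share one hypothesis.
\begin{itemize}[leftmargin=3.6em]
\item[(H)$_m$] (A1) and (A3)--(A5) hold. If no $\Lambda_i$ is strange, then (A2)$_m$ holds and $h\in C^{2m+2}$. Otherwise, (A2)$_\infty$ holds and $h\in C^\infty$.
\end{itemize}
Let $w_{i,n}=n^{-1}\sum_{k<n}\mathbf 1_{\{\theta_k\in\cB_i\}}$ be the fraction of time spent in the $i$th basin.

\begin{theorem}\label{th:main}
Assume \textup{(H)}$_m$. There exist $c,C,\alpha_0>0$ and polynomials
\[
\cV_i(\alpha)=\mu_i(h)+\alpha V_{i,1}+\dots+\alpha^mV_{i,m},\qquad 1\le i\le r,
\]
such that for all $\alpha\le\alpha_0$ and every initial state, almost surely,
\[
\limsup_{n\to\infty}\Bigl|\bar h_n-\sum_{i=1}^rw_{i,n}\cV_i(\alpha)\Bigr|\le C\alpha^{m+1}
\qquad\text{and}\qquad
\liminf_{n\to\infty}\sum_{i=1}^rw_{i,n}\ge1-e^{-c/\alpha}.
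\]
In particular, \eqref{eq:intro} holds when $r=1$.
\end{theorem}

All these quantities are bounded, so Fatou's lemma gives the same bounds in expectation. For one globally attracting sink and $m=1$, we recover Theorems~2 and~3 of \cite{AG}, with $h\in C^4$ instead of $C^5$ and with an almost sure bound instead of a bound in probability.

The next result involves no random weights. It shows that the expansion attached to the initial basin is accurate after a number of steps that is polynomial in $1/\alpha$.

\begin{theorem}\label{th:finite}
Assume \textup{(H)}$_m$. There is an exponent $q$, independent of $m$ and $h$, with the following property. For each compact set $\Theta_0\subset\cB_i$, there exist $c,C,\alpha_0>0$ such that for $\theta_0\in\Theta_0$, $\alpha\le\alpha_0$ and $1\le n\le e^{c/\alpha}$,
\[
\E\bigl[(\bar h_n-\cV_i(\alpha))^2\bigr]^{1/2}\le C\Bigl(\alpha^{m+1}+\frac{1}{\alpha^{q}\sqrt n}\Bigr).
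\]
\end{theorem}

The first-order term is described by the operator
\begin{align}\label{eq:L1}
L_1u=b\cdot\nabla u+\tfrac12\bigl(\Sigma+\barf\barf^T\bigr):D^2u .
\end{align}
The drift $b$ comes from the memory of the noise, $\Sigma$ from its fluctuations, and $\barf\barf^T$ from the time discretization. The last term vanishes at an equilibrium, so it plays no role in \eqref{eq:AG}.

\begin{theorem}\label{th:V}
Assume \textup{(H)}$_m$. Fix $i$ and write $\Lambda=\Lambda_i$, $\mu=\mu_i$ and $V_1=V_{i,1}$.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda$ is a sink or a cycle, then $V_1=\mu(L_1u)$, where $u$ is any $C^2$ solution of $\barf\cdot\nabla u=\mu(h)-h$ near $\Lambda$.
\item If $\Lambda$ is strange, consider the function defined for large $\re\lambda$ by
\[
\Psi(\lambda)=\int_0^\infty e^{-\lambda t}\,\mu\bigl(L_1(h\circ\phi_t)\bigr)\,dt .
\]
It extends meromorphically to $\re\lambda>-1$, it has no pole at $0$, and $V_1=\Psi(0)$.
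\end{enumerate}
\end{theorem}

At a sink, let $H=D\barf(\theta^*)$ and let $\Xi$ solve $H\Xi+\Xi H^T+\Sigma(\theta^*)=0$. Differentiating the equation in (i) twice gives
\[
V_1=-Dh\,H^{-1}\bigl(b+\tfrac12D^2\barf:\Xi\bigr)+\tfrac12D^2h:\Xi,
\]
with all terms evaluated at $\theta^*$. This is the description by a Lyapunov equation found in \cite{AG}.

\subsection{Illustrations: a limit cycle, and extrapolation}

\emph{A limit cycle.} Let $d=2$, $M_n=0$ and $\omega\neq0$. On a large disc $\Theta$, take
\[
f(\theta,x)=(1-|\theta|^2)\theta+\omega\theta^\perp+z(x),
\]
where $\theta^\perp$ is $\theta$ rotated by a right angle. Suppose that $K$ does not depend on $\theta$, that $\bar z=0$, and that $\Sigma$ is positive definite. The disc is preserved by \eqref{eq:model} for small $\alpha$. The unit circle is a cycle, and it attracts every point of $\Theta$ except the origin.

For $h(\theta)=|\theta|^4$, the equation of Theorem~\ref{th:V}(i) is solved by $u=\log|\theta|+|\theta|^2/2$. We have $b=0$, and $D^2u=2\theta^\perp(\theta^\perp)^T$ on the circle. Hence, from any initial point including the origin,
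\[
\limsup_{n\to\infty}\Bigl|\frac1n\sum_{k<n}|\theta_k|^4-1-\alpha\bigl(\omega^2+\tfrac12\operatorname{tr}\Sigma\bigr)\Bigr|\le C\alpha^2\qquad\text{almost surely.}
\]

\emph{Extrapolation.} Run the algorithm for $n$ steps from a point of $\cB_i$, with each of the step-sizes $\alpha,2\alpha,\dots,(m+1)\alpha$. Combine the resulting averages into
\[
\hat h_n=\sum_{l=1}^{m+1}(-1)^{l-1}\binom{m+1}{l}\bar h_n^{(l\alpha)} .
\]
These weights return the value at $0$ of any polynomial of degree at most $m$. Theorem~\ref{th:finite} with $\alpha=n^{-1/(2(m+1+q))}$ therefore gives, for large $n$,
\[
\E\bigl[(\hat h_n-\mu_i(h))^2\bigr]^{1/2}\le C\,n^{-\frac{m+1}{2(m+1+q)}} .
\]
Since $q$ does not depend on $m$, the exponent is arbitrarily close to $1/2$ for smooth data. The weights are the same for the three kinds of attractors.

\section{Proof overview and generator method}\label{sec:proof}

\subsection{Proof overview}

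We look for a bounded function $U(\theta,x)$, called a \emph{corrector}, whose expected increment near $\Lambda_i$ is $\alpha(\cV_i(\alpha)-h)+O(\alpha^{m+2})$. Summing the increments then gives the theorems, provided that the iterates are rarely far from the attractors. Proposition~\ref{prop:gen} eliminates the variable $x$ and leads to the equation
\begin{align}\label{eq:goal}
(L_0+\alpha L_1+\alpha^2L_2+\cdots)\,u\approx\text{constant}-h,
\end{align}
where $L_0=\barf\cdot\nabla$ and $L_j$ has order $j+1$. Proposition~\ref{prop:corr} solves this equation, and Proposition~\ref{prop:loc} bounds the time spent away from the attractors.

Near a sink or a cycle, \eqref{eq:goal} can be solved by a power series in $\alpha$. This fails on a strange attractor: a smooth solution of $L_0u=\mu(h)-h$ would force $h$ to have the same mean on all periodic orbits. We therefore keep many terms of \eqref{eq:goal} and solve the equation exactly for each $\alpha$. The truncated operator need not be dissipative, so we add a multiple of $-(-\Delta)^N$ that has the size of the truncation error.

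We then estimate the solution in two ways. In classical norms, the ellipticity of $L_1$ gives $\|u\|_{C^j}\le C\alpha^{-p-j/2}$, where $p$ does not depend on the truncation. Each order of Taylor's formula gains a factor $\alpha$ and loses only $\alpha^{-1/2}$, so the truncation error can be made smaller than any power of $\alpha$. In spaces of distributions adapted to the flow, $u$ has an expansion in integer powers of $\alpha$. This gives the expansion of the constant in \eqref{eq:goal}.

\subsection{The effective generator}

For a function $g(\theta,x)$, let $T_jg(\theta,x)=\frac1{j!}\E_{\theta,x}[D^jg(\theta,X')Y^{\otimes j}]$, so that $T_0=K$. For a function $u(\theta)$, set $S_0u=u$ and, for $1\le i\le m+1$,
\[
A_iu=\sum_{j=1}^iT_jS_{i-j}u,\qquad L_{i-1}u=\overline{A_iu},\qquad S_iu=\cG A_iu .
\]
The operator $T_{m+1}$ is only applied to $u$, which does not depend on $x$, so (A2)$_m$ suffices for these definitions. By induction, $S_i$ and $L_{i-1}$ are differential operators of order at most $i$ that vanish on constants. Their coefficients involve at most $i-1$ derivatives of the data.

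\begin{proposition}\label{prop:gen}
Assume \textup{(A1)}, \textup{(A2)}$_m$ and \textup{(A3)}, with $m\le\infty$. Then $L_0=\barf\cdot\nabla$ and $L_1$ is given by \eqref{eq:L1}. For an integer $1\le J\le m+1$ and $u\in C^{J+1}$, the function $U=\sum_{i=0}^J\alpha^iS_iu$ satisfies
\[
\E\bigl[U(\theta_{n+1},X_{n+1})-U(\theta_n,X_n)\mid\cF_n\bigr]=\alpha\sum_{j=0}^{J-1}\alpha^jL_ju(\theta_n)+O\bigl(\alpha^{J+1}\|u\|_{C^{J+1}}\bigr),
\]
with a constant that does not depend on $u$.
\end{proposition}

\begin{proof}
Near $\Theta$, the $C^{J+1-i}$ norm of $S_iu$ is $O(\|u\|_{C^{J+1}})$. As $Y_{n+1}$ is bounded, Taylor's formula gives
\[
\E[S_iu(\theta_{n+1},X_{n+1})\mid\cF_n]=\sum_{j=0}^{J-i}\alpha^jT_jS_iu(\theta_n,X_n)+O\bigl(\alpha^{J+1-i}\|u\|_{C^{J+1}}\bigr).
\]
Multiply by $\alpha^i$, sum over $i$ and subtract $U(\theta_n,X_n)$. The coefficient of $\alpha^0$ is $(K-I)u=0$. For $1\le i\le J$, the coefficient of $\alpha^i$ is $(K-I)S_iu+A_iu$, which equals $L_{i-1}u$ by \eqref{eq:poisson}.

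We have $A_1u=f\cdot\nabla u$, hence $L_0=\barf\cdot\nabla$ and $S_1u=G\cdot\nabla u$. With $G'=G(\theta,X')$, this gives
\[
L_1u=b\cdot\nabla u+\tfrac12\E_\theta\bigl[YY^T+YG'^T+G'Y^T\bigr]:D^2u .
\]
The mean of $Y+G'$ under $\E_{\theta,x}$ is $G+\barf$, so $\Sigma=\E_\theta[(Y+G')^{\otimes2}]-\E_\theta[(G+\barf)^{\otimes2}]$. Under $\E_\theta$, the variables $G$ and $G'$ are centered and have the same law. Thus $\Sigma=\E_\theta[YY^T+YG'^T+G'Y^T]-\barf\barf^T$, which proves \eqref{eq:L1}.
\end{proof}

\subsection{Correctors and localization}

\begin{proposition}\label{prop:corr}
Assume \textup{(H)}$_m$, and let $\Lambda$ be one of the attractors, with physical measure $\mu$. There exist $p\ge0$, independent of $m$ and $h$, a neighborhood $\mathcal O$ of $\Lambda$ and a polynomial $\cV(\alpha)=\sum_{j=0}^m\alpha^jV_j$ with $V_0=\mu(h)$ such that the following holds. For each small $\alpha$, there is a function $U$ with $|U|\le C\alpha^{-p}$ on $\Theta\times\cX$ such that, on the event $\{\theta_n\in\mathcal O\}$,
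\begin{align}\label{eq:corr}
\E\bigl[U(\theta_{n+1},X_{n+1})-U(\theta_n,X_n)\mid\cF_n\bigr]=\alpha\bigl(\cV(\alpha)-h(\theta_n)\bigr)+O(\alpha^{m+2}).
\end{align}
\end{proposition}

\begin{proof}[Proof for a sink or a cycle]
Let $\varphi_0=h$. For $0\le i\le m$, define successively, near $\Lambda$,
\begin{align}\label{eq:hier}
\varphi_i=\sum_{j=1}^iL_ju_{i-j}\quad(i\ge1),\qquad V_i=\mu(\varphi_i),\qquad L_0u_i=V_i-\varphi_i .
\end{align}
Lemma~\ref{lem:regular} solves the last equation without loss of derivatives. Since $L_j$ has order $j+1\le2j$ and coefficients in $C^{2m+2-j}$, induction shows that $\varphi_i$ and $u_i$ are $C^{2m+2-2i}$. Extend $u_i$ to $\R^d$ with a cutoff.

As $2m+2-2i\ge m+2-i$, Proposition~\ref{prop:gen} applies to $u_i$ with $J=m+1-i$ and gives a function $U^{(i)}$. The expected increment of $U=\sum_i\alpha^iU^{(i)}$ is $\alpha\sum_{i+j\le m}\alpha^{i+j}L_ju_i+O(\alpha^{m+2})$. By \eqref{eq:hier}, this is \eqref{eq:corr}, with $p=0$.
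\end{proof}

The case of a strange attractor is proved in Appendix~\ref{apx:strange}. The next proposition is proved in Appendix~\ref{apx:loc}.

\begin{proposition}\label{prop:loc}
Assume \textup{(H)}$_m$. Let $\cN_i\subset\cB_i$ be open neighborhoods of the $\Lambda_i$, and let $\cN=\bigcup_i\cN_i$.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ and, for each small $\alpha$, an integer $n_\alpha$ such that $\PP(\theta_{n+n_\alpha}\notin\cN\mid\cF_n)\le e^{-c/\alpha}$ for all $n$.
\item For each compact $\Theta_0\subset\cB_i$, there are $c,T_0>0$ such that $\PP(\theta_k\notin\cN_i)\le e^{-c/\alpha}$ whenever $\alpha$ is small, $\theta_0\in\Theta_0$ and $T_0/\alpha\le k\le e^{c/\alpha}$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorems~\ref{th:main} and \ref{th:finite}}

Apply Proposition~\ref{prop:corr} to each attractor, and shrink the neighborhoods so that $\mathcal O_i\subset\cB_i$. Let $U$ be the $i$th corrector on $\mathcal O_i$, and $0$ elsewhere. Choose open neighborhoods $\cN_i$ of $\Lambda_i$ with compact closure in the interior of $\mathcal O_i$. For small $\alpha$, a step from $\cN_i$ ends in $\mathcal O_i$, so \eqref{eq:corr} holds for $U$ on each $\cN_i$.

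Write $U_k=U(\theta_k,X_k)$, $\delta_k=\E[U_{k+1}-U_k\mid\cF_k]$ and $I_k=\mathbf 1_{\{\theta_k\notin\cN\}}$. Since $|\delta_k|\le C\alpha^{-p}$,
\[
h(\theta_k)-\sum_i\mathbf 1_{\{\theta_k\in\cB_i\}}\cV_i(\alpha)=-\frac{\delta_k}{\alpha}+O(\alpha^{m+1})+O(\alpha^{-p-1})I_k .
\]
The process $\mathcal M_n=U_n-U_0-\sum_{k<n}\delta_k$ is a martingale with increments $O(\alpha^{-p})$. Summing over $k$ gives
\begin{align}\label{eq:master}
\Bigl|\bar h_n-\sum_iw_{i,n}\cV_i(\alpha)\Bigr|\le C\alpha^{m+1}+\frac{C}{n\alpha^{p+1}}\Bigl(1+\sum_{k<n}I_k\Bigr)+\frac{|\mathcal M_n|}{n\alpha}.
\end{align}

By the strong law for martingales, $\mathcal M_n/n\to0$ almost surely. When $k$ runs through a residue class modulo $n_\alpha$, the variables $I_{k+n_\alpha}-\E[I_{k+n_\alpha}\mid\cF_k]$ are bounded martingale differences. The same law and Proposition~\ref{prop:loc}(i) give $\limsup_nn^{-1}\sum_{k<n}I_k\le e^{-c/\alpha}$ almost surely. This proves both parts of Theorem~\ref{th:main}.

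For Theorem~\ref{th:finite}, use $I_k=\mathbf 1_{\{\theta_k\notin\cN_i\}}$ instead. The same argument bounds $|\bar h_n-\cV_i(\alpha)|$ by the right-hand side of \eqref{eq:master}. The $L^2$ norm of $\mathcal M_n$ is $O(\alpha^{-p}\sqrt n)$. By Proposition~\ref{prop:loc}(ii), that of $\sum_{k<n}I_k$ is at most $1+T_0/\alpha+ne^{-c/(2\alpha)}$. The theorem follows with $q=p+2$. \qed

\section{Conclusion / discussion}

The expansion of the bias in powers of $\alpha$, and the extrapolation that it justifies, do not require the averaged ODE to converge. They hold on every hyperbolic attractor, once $h(\theta^*)$ is replaced by the physical average of $h$. We have not tried to optimize the exponent $q$, nor the number of derivatives needed on a strange attractor. Another natural question is how many terms of the expansion survive on attractors that are not uniformly hyperbolic.

\appendix

\section{Proof of the main results}

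\subsection{Proof of Proposition~\ref{prop:corr} for a strange attractor}\label{apx:strange}

We identify a neighborhood of $\Lambda$ with an open subset of a large flat torus $\T$. Using cutoffs that equal $1$ near $\Lambda$, we extend $\barf$, $h$ and the coefficients of the $L_j$ smoothly to $\T$. By (A5) and \eqref{eq:L1}, we can do so with the second-order coefficient of $L_1$ positive definite everywhere. The extension of $\barf$ is fixed once and for all, and is denoted by $F$.

Whenever we work on $\T$, we have $L_0=F\cdot\nabla$, the flow $\phi_t$ is that of $F$, and $\cB$ is the basin of $\Lambda$ for this flow. Property \eqref{eq:SRB} still holds. We write $H^t$ for the Sobolev spaces of $\T$ and $\ell(u)=\int_\T u$. The number $\ell(u)$ is also viewed as a constant function.

The following lemma contains the analysis that we need. It is proved in Appendices~\ref{apx:escape}--\ref{apx:uniform}.

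\begin{lemma}\label{lem:frame}
There is an integer $s\ge1$, depending only on $F$ and $\Lambda$, with the following property. Let $N,k_*\ge2$ be integers. There exist $\beta,\alpha_0>0$, a smooth function $W\ge0$ that vanishes near $\Lambda$, and Hilbert spaces of distributions $\cH_0\subset\dots\subset\cH_{k_*}$ with norms $\|\cdot\|_k$, such that the operators
\[
P_\alpha=L_0-W+B_\alpha,\qquad B_\alpha=\sum_{j=1}^{2N-2}\alpha^jL_j-\beta\alpha^{2N-1}(-\Delta)^N
\]
satisfy the following for $0\le k\le k_*$ and $0\le\alpha\le\alpha_0$.
\begin{enumerate}[label=(\alph*)]
\item Smooth functions are dense in $\cH_k$, and $H^{s+k_*}\subset\cH_0\subset H^{-s}$ continuously. A differential operator of order at most $j\le k_*-k$ is bounded from $\cH_k$ to $\cH_{k+j}$.
\item For smooth $u$ and integers $-s\le t\le2N+d$, we have $\alpha\|u\|_{H^{t+1}}^2\le C(\|u\|_{H^t}^2+\|P_\alpha u\|_{H^t}^2)$.
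\item The measure $\mu$ extends to a continuous functional on $\cH_k$. Let $\cD_k=\{u\in\cH_k:P_0u\in\cH_k\}$, with the graph norm. The resolvent $\mathcal R(\lambda)=(\lambda-P_0)^{-1}:\cH_k\to\cD_k$ is meromorphic on $\re\lambda>-1$. For smooth $\varphi$ and large $\re\lambda$,
\begin{align}\label{eq:res}
\mathcal R(\lambda)\varphi=\int_0^\infty\exp\Bigl(-\lambda t-\int_0^tW\circ\phi_{t'}\,dt'\Bigr)\,\varphi\circ\phi_t\,dt .
\end{align}
The pole at $0$ is simple, with residue $u\mapsto\mu(u)u_*$, where $u_*$ spans the kernel of $P_0$ in $\cD_k$ and equals $1$ near $\Lambda$. Moreover, $\mu(P_0u)=0$ for $u\in\cD_k$, and $P_0-\ell:\cD_k\to\cH_k$ is bijective.
\item For smooth $u$, we have $\|u\|_k\le C\|(P_\alpha-\ell)u\|_k$.
\end{enumerate}
\end{lemma}

Set $p=(s+d)/2$, choose an integer $N\ge m+2+p$, and let $k_*=2m+2N$. These choices are possible because $s$ does not depend on $N$ or $k_*$.

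\emph{Step 1: an exact solution.} Let $0<\alpha\le\alpha_0$. The operator $P_\alpha-\ell:H^{2N}\to L^2$ is a compact perturbation of a non-zero multiple of $(-\Delta)^N$, so it is Fredholm of index $0$. By elliptic regularity and (d), it is injective. Hence there is a unique $u$ such that
\begin{align}\label{eq:exact}
P_\alpha u=\ell(u)-h .
\end{align}
This function is smooth and real. By (d) with $k=0$ and by (a), $\|u\|_{H^{-s}}\le C$. In particular $|\ell(u)|\le C$, so $P_\alpha u$ is bounded in every $H^t$. Induction on $t$ in (b) gives $\|u\|_{H^t}\le C\alpha^{-(t+s)/2}$. Since $H^{j+d}\subset C^j$,
\begin{align}\label{eq:Cj}
\|u\|_{C^j}\le C\alpha^{-p-j/2},\qquad 0\le j\le2N .
\end{align}

\emph{Step 2: expansion of $\ell(u)$.} Using (c), define $u_i\in\cD_{2i}$ for $0\le i\le m$ by
\begin{align}\label{eq:hier2}
(P_0-\ell)u_0=-h,\qquad (P_0-\ell)u_i=-\sum_{j=1}^iL_ju_{i-j}\quad(i\ge1).
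\end{align}
The last sum lies in $\cH_{2i}$ by (a), because $j+1\le2j$. Put $V_i=\ell(u_i)$. Applying $\mu$ to the first equation gives $V_0=\mu(h)$.

Let $e=u-\sum_{i\le m}\alpha^iu_i\in\cH_{2m}$. By \eqref{eq:exact} and \eqref{eq:hier2}, $(P_\alpha-\ell)e$ is a polynomial in $\alpha$ with no term of degree at most $m$. Its coefficients are obtained by applying differential operators of order at most $2N$ to the $u_i$, so they lie in $\cH_{k_*}$. By (a), the inequality (d) with $k=k_*$ extends by density to all elements of $\cH_{2m}$. Hence $\|e\|_{k_*}\le C\alpha^{m+1}$, and
\begin{align}\label{eq:ell}
\ell(u)=\cV(\alpha)+O(\alpha^{m+1}).
\end{align}
This also shows that the $V_i$ are real.

\emph{Step 3: the corrector.} View $u$ as a periodic function on $\R^d$, and let $U$ be given by Proposition~\ref{prop:gen} with $J=2N-1$. By \eqref{eq:Cj}, $|U|\le C\sum_i\alpha^i\|u\|_{C^i}\le C\alpha^{-p}$. Let $\mathcal O$ be a neighborhood of $\Lambda$ on which $W=0$ and no function was modified. By \eqref{eq:exact}, the expected increment of $U$ on $\mathcal O$ is
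\[
\alpha\bigl(\ell(u)-h\bigr)+\beta\alpha^{2N}(-\Delta)^Nu+O\bigl(\alpha^{2N}\|u\|_{C^{2N}}\bigr).
\]
By \eqref{eq:Cj}, the last two terms are $O(\alpha^{N-p})=O(\alpha^{m+2})$. Together with \eqref{eq:ell}, this proves \eqref{eq:corr}. \qed

\subsection{Proof of Theorem~\ref{th:V}}

For a sink or a cycle, \eqref{eq:hier} gives $V_1=\mu(L_1u_0)$. The difference of two solutions is constant along trajectories near $\Lambda$. It is therefore constant on $\Lambda$ and, by continuity, near $\Lambda$. This proves (i).

For a strange attractor, applying $\mu$ to \eqref{eq:hier2} also gives $V_1=\mu(L_1u_0)$, with $\mu$ extended to $\cH_2$. Let $h_0=h-\mu(h)$ and take the resolvent on $\cH_0$. The function $\mu(L_1\mathcal R(\lambda)h_0)$ is meromorphic on $\re\lambda>-1$. For large $\re\lambda$, the integral \eqref{eq:res} converges in $C^{s+k_*+2}$. As $W$ vanishes along trajectories that start near $\Lambda$, and $L_1$ vanishes on constants, this function then equals $\Psi(\lambda)$.

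Since $\mu(h_0)=0$, the function $\mathcal R(\lambda)h_0$ has no pole at $0$. Its value $u'$ at $0$ solves $P_0u'=-h_0=P_0u_0$, so $u'-u_0$ is a multiple of $u_*$. It remains to show that $\mu(L_1u_*)=0$. Take a smooth $\chi$ that equals $1$ on $\Lambda$ and is supported in the interior of $\{u_*=1\}$. The identity $\mu(\varphi)=\mu(\chi\varphi)$ extends by density to $\varphi\in\cH_2$, and $\chi L_1u_*=0$. This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:loc}}\label{apx:loc}

\emph{Step 1: tracking the ODE.} Let $\hat\theta_k=\theta_k+\alpha G(\theta_k,X_k)$ and
\[
\zeta_{k+1}=Y_{k+1}+G(\theta_k,X_{k+1})-G(\theta_k,X_k)-\barf(\theta_k).
\]
The $\zeta_{k+1}$ are bounded martingale differences with conditional covariance $\Gamma_k=\Gamma(\theta_k,X_k)$, and
\begin{align}\label{eq:hat}
\hat\theta_{k+1}=\hat\theta_k+\alpha\barf(\hat\theta_k)+\alpha\zeta_{k+1}+O(\alpha^2).
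\end{align}
Gronwall's lemma and the maximal Azuma--Hoeffding inequality show that for all $T,\rho>0$, there is $c>0$ such that for small $\alpha$,
\begin{align}\label{eq:track}
\PP\Bigl(\max_{k\le T/\alpha}|\theta_{n+k}-\phi_{k\alpha}(\theta_n)|>\rho\Bigm|\cF_n\Bigr)\le e^{-c/\alpha}.
\end{align}
This holds for every $n$, and hence also at bounded stopping times.

\emph{Step 2: staying near an attractor.} Choose $\rho$ so that $\cN_i$ contains the closed $2\rho$-neighborhood of $\Lambda_i$. Choose $\rho'<\rho$ and $T$ so that trajectories from the closed $2\rho'$-neighborhood $\cN_i'$ stay within $\rho$ of $\Lambda_i$, and are within $\rho'$ of it after time $T$. Apply \eqref{eq:track} with accuracy $\rho'$ to successive blocks of $\lceil T/\alpha\rceil$ steps. This gives $c_1>0$ such that, on $\{\theta_n\in\cN_i'\}$,
\begin{align}\label{eq:stay}
\PP\bigl(\theta_{n+j}\notin\cN_i\text{ for some }j\le k\mid\cF_n\bigr)\le ke^{-c_1/\alpha}.
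\end{align}
By \eqref{eq:track}, a process that starts in a compact subset of $\cB_i$ enters $\cN_i'$ within $T_0/\alpha$ steps, except with exponentially small probability. Together with \eqref{eq:stay}, this proves (ii).

\emph{Step 3: reaching an attractor.} Let $\cN'=\bigcup_i\cN_i'$. We claim that there is $C_1$ such that, for every small $\varepsilon>0$, there is $T_\varepsilon$ for which
\begin{align}\label{eq:reach}
\PP\bigl(\theta_{n+k}\in\cN'\text{ for some }k\le T_\varepsilon/\alpha\mid\cF_n\bigr)\ge\tfrac14e^{-C_1\varepsilon/\alpha}
\end{align}
when $\alpha$ is small. If $\Theta\subset\cB$, this follows from \eqref{eq:track}. Otherwise, (A5) gives $\Sigma\succeq\sigma I$ on $\Theta$ for some $\sigma>0$, and we use a change of measure. We take $n=0$ and argue conditionally on $\cF_0$.

By (A4), there is a finite set $\mathcal Y\subset\cB$ such that every point of $\Theta$ is within $\varepsilon^2$ of $\mathcal Y$. Choose $\rho>0$ so that the closed $2\rho$-neighborhood $\Theta_1$ of $\{\phi_t(y):y\in\mathcal Y,\ 0\le t\le1\}$ lies in $\cB$. Take $y\in\mathcal Y$ with $|\theta_0-y|\le\varepsilon^2$, and set
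\[
e_k=\hat\theta_k-\phi_{k\alpha}(y),\qquad \nu_k=e_k/|e_k|,\qquad n_0=\lceil1/\alpha\rceil,\qquad \tau=\inf\{k:|e_k|\le\rho\}\wedge n_0 .
\]
On $\{\tau<n_0\}$ we have $\theta_\tau\in\Theta_1$. From the compact set $\Theta_1\subset\cB$, the process reaches $\cN'$ within $O_\varepsilon(1/\alpha)$ steps with probability at least $1/2$, by \eqref{eq:track}. So it suffices to prove that $\PP(\tau<n_0)\ge\frac12e^{-C_1\varepsilon/\alpha}$. We may assume that $\tau>0$. Then $|e_k|\ge\rho/2$ for $k\le\tau$ when $\alpha$ is small.

Let $\tilde\PP$ be the probability with density $\prod_{k<\tau}(1-\varepsilon\,\nu_k\cdot\zeta_{k+1})$. This density is positive for small $\varepsilon$, and is at most $e^{C_1\varepsilon/\alpha}$. Write $\tilde\E_k$ for the expectation under $\tilde\PP$ given $\cF_k$. On $\{k<\tau\}$, we have $\tilde\E_k\zeta_{k+1}=-\varepsilon\Gamma_k\nu_k$. Let $\kappa\ge1$ be a Lipschitz constant of $\barf$ on a bounded set that contains all the points considered, and let $q_k=\nu_k^T(\cG\Gamma)(\theta_k,X_k)\nu_k$. By \eqref{eq:hat} and \eqref{eq:poisson}, on $\{k<\tau\}$,
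\begin{align*}
\tilde\E_k|e_{k+1}|&\le(1+\alpha\kappa)|e_k|-\alpha\varepsilon\,\nu_k^T\Gamma_k\nu_k+O_\varepsilon(\alpha^2),\\
\tilde\E_kq_{k+1}&=q_k+\nu_k^T\bigl(\Sigma(\theta_k)-\Gamma_k\bigr)\nu_k+O(\varepsilon)+O_\varepsilon(\alpha),
\end{align*}
where only the constants in $O_\varepsilon$ depend on $\varepsilon$. Take $\varepsilon$ small, and then $\alpha$ small. The process $z_k=|e_k|-\alpha\varepsilon q_k$ then satisfies $z_0\le2\varepsilon^2$, $z_\tau\ge0$ and
\[
\tilde\E_kz_{k+1}\le(1+\alpha\kappa)z_k-\alpha\varepsilon\sigma/2\qquad\text{on }\{k<\tau\}.
\]
With $z^*=\varepsilon\sigma/(2\kappa)$, the process $(1+\alpha\kappa)^{-k}(z^*-z_k)$ stopped at $\tau$ is thus a $\tilde\PP$-submartingale. Hence $\tilde\E(1+\alpha\kappa)^{-\tau}\ge1-z_0/z^*\ge3/4$ for small $\varepsilon$. As $(1+\alpha\kappa)^{n_0}\ge2$, this forces $\tilde\PP(\tau<n_0)\ge1/2$. The bound on the density now gives \eqref{eq:reach}.

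\emph{Step 4: conclusion.} Fix $\varepsilon$ with $C_1\varepsilon\le c_1/4$, and let $n_\alpha=\lceil e^{c_1/(2\alpha)}\rceil$. By \eqref{eq:reach} applied to successive blocks, the conditional probability of not visiting $\cN'$ in $n_\alpha$ steps is at most $\exp(-c\alpha e^{c_1/(4\alpha)})$. By \eqref{eq:stay}, that of leaving $\cN$ in the $n_\alpha$ steps after the first visit is at most $n_\alpha e^{-c_1/\alpha}$. This proves (i). \qed

\section{Technical lemmas}

\subsection{The Poisson equation near a sink or a cycle}

\begin{lemma}\label{lem:regular}
Let $\Lambda$ be a sink or a cycle, and let $\barf$ and $\varphi$ be $C^k$ near $\Lambda$, with $k\ge1$. Then $L_0u=\mu(\varphi)-\varphi$ has a $C^k$ solution near $\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $\mu(\varphi)=0$. Let $P$ be a $C^k$ map with a fixed point $y_*$ at which $DP$ has spectral radius less than $1$. For a suitable norm, $\|DP\|\le\eta<1$ on a small ball around $y_*$. By the chain rule, $\|D^jP^{n+1}\|$ is at most $\eta\|D^jP^n\|$ plus a multiple of a sum of products of lower derivatives of $P^n$. By induction on $j$, $P^n-y_*$ tends to $0$ exponentially fast in $C^k$ on this ball. Hence $\sum_{n\ge0}\psi\circ P^n$ converges in $C^k$ whenever $\psi\in C^k$ and $\psi(y_*)=0$.

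For a sink, take $P=\phi_1$ and $\psi=\int_0^1\varphi\circ\phi_t\,dt$. The sum is $u=\int_0^\infty\varphi\circ\phi_t\,dt$, and $L_0u=-\varphi$.

For a cycle, let $P$ be the first return map to a small open transversal disc $S$ with $P(S)\subset S$. Let $\psi(y)$ be the integral of $\varphi$ along the trajectory from $y$ to $P(y)$. It vanishes at the fixed point because $\mu(\varphi)=0$. Let $w=\sum_n\psi\circ P^n$ and, for $\theta$ near $\Lambda$, set
\[
u(\theta)=\int_0^t\varphi(\phi_{t'}(\theta))\,dt'+w(\phi_t(\theta)),\qquad\text{where $t>0$ and $\phi_t(\theta)\in S$.}
\]
Since $w=\psi+w\circ P$, the value does not depend on the choice of $t$. By the implicit function theorem, $t$ can locally be chosen as a $C^k$ function of $\theta$. So $u$ is $C^k$, and $L_0u=-\varphi$.
\end{proof}

\subsection{An escape function for a strange attractor}\label{apx:escape}

The rest of the appendix proves Lemma~\ref{lem:frame}. We lift the flow to pairs $(\theta,\xi)\in\T\times\R^d$ by
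\[
\Phi_t(\theta,\xi)=(\phi_t(\theta),\xi(t)),\qquad \xi(t)=D\phi_t(\theta)^{-T}\xi,
\]
and we write $\sH a=\frac{d}{dt}a\circ\Phi_t|_{t=0}$. Functions that are homogeneous of degree $0$ in $\xi$ are identified with functions on the compact set $\Sp=\{(\theta,\xi):|\xi|=1\}$. The flow induced on $\Sp$ is also denoted by $\Phi_t$. Let $\jxi\ge1$ be a smooth function equal to $|\xi|$ for $|\xi|\ge2$.

We call a smooth real function $a(\theta,\xi)$ a \emph{weight} if, for large $|\xi|$, it equals $\eta\log|\xi|+\eta'$ with $\eta,\eta'$ smooth and homogeneous of degree $0$. The next lemma adapts \cite[Lemmas~7 and~8]{FS} to an attractor.

\begin{lemma}\label{lem:escape}
Let $C_0=3+\|\dv F\|_\infty$. There exist an integer $s\ge1$, a smooth $\psi:\Sp\to[0,1]$ and a weight $g=\log\jxi+O(1)$ with the following property. For each $k_*$, define the weights
\[
a_k=\eta_kg\quad\text{for large }|\xi|,\qquad\text{where }\eta_k=(2s+k_*)\psi-s-k\text{ and }0\le k\le k_* .
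\]
Then there are $\kappa>0$ and a smooth $W\ge0$ on $\T$, vanishing near $\Lambda$ and positive outside $\cB$, such that
\begin{align}\label{eq:escape}
\sH a_k+W+\kappa\,(F\cdot\xi)^2/\jxi^2\ge C_0\qquad\text{for large }|\xi| .
\end{align}
\end{lemma}

\begin{proof}
Over $\Lambda$, decompose $\xi=\xi_0+\xi_++\xi_-$, where $\xi_0$ is orthogonal to $E^s\oplus E^u$, $\xi_+$ to $\R F\oplus E^u$, and $\xi_-$ to $\R F\oplus E^s$. This decomposition is continuous and invariant. As $t\to+\infty$, $\xi_+(t)$ grows exponentially, $\xi_-(t)$ decays exponentially and $\xi_0(t)$ stays bounded. As $t\to-\infty$, the roles of $\xi_+$ and $\xi_-$ are exchanged. Let $\Sp_\Lambda$ be the part of $\Sp$ over $\Lambda$. Consider its compact invariant subsets $\cK_\pm=\{\xi=\xi_\pm\}$ and $\cK'=\{\xi_+=0\}\supset\cK_-$.

\emph{Construction of $\psi$.} Take a smooth $\psi_0:\Sp\to[0,1]$ equal to $1$ near $\cK_+$ and to $0$ near $\cK'$. On $\supp\psi_0\cap\Sp_\Lambda$, the norm $|\xi_+|$ is bounded below. So for large $T$, $\Phi_T$ maps this set into the interior of $\{\psi_0=1\}$. By compactness, the same holds for the part of $\supp\psi_0$ over some neighborhood $O_1\subset\cB$ of $\Lambda$. Therefore $\psi_1=T^{-1}\int_0^T\psi_0\circ\Phi_t\,dt$ satisfies $\sH\psi_1=(\psi_0\circ\Phi_T-\psi_0)/T\ge0$ over $O_1$.

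Next, take a smooth $\chi_0:\T\to[0,1]$ equal to $1$ near $\Lambda$, such that the forward orbit of its support stays in $O_1$. Choose $T'$ with $\phi_{T'}(\supp\chi_0)\subset\{\chi_0=1\}$, and let $\chi=T'^{-1}\int_0^{T'}\chi_0\circ\phi_{-t}\,dt$. Then $\chi$ is supported in $O_1$, it equals $1$ on $\Lambda$, and $L_0\chi=(\chi_0-\chi_0\circ\phi_{-T'})/T'\ge0$.

The product $\psi_2=\chi\psi_1$ thus satisfies $\sH\psi_2\ge0$ on all of $\Sp$. It equals $1$ on $\cK_+$ and $0$ on $\cK_-$. Set
\[
\psi=\sum_{t\in\mathbb Q}c_t\,\psi_2\circ\Phi_t,
\]
where the $c_t>0$ sum to $1$ and decay fast enough for the series to converge in $C^\infty$. Then $\psi$ has the same three properties.

Let $\mathcal Z=\{\sH\psi=0,\ F\cdot\xi=0\}\subset\Sp$. We claim that $\mathcal Z\cap\Sp_\Lambda\subset\cK_+\cup\cK_-$. Indeed, a point of $\Sp_\Lambda\setminus(\cK_+\cup\cK_-)$ with $F\cdot\xi=0$ has $\xi_0=0$, $\xi_+\neq0$ and $\xi_-\ne0$. Its orbit tends to $\cK_\pm$ as $t\to\pm\infty$, so $\psi_2$ goes from $0$ to $1$ along it. Hence $\sH\psi_2>0$ at some rational time, and $\sH\psi>0$ at the point itself.

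\emph{Choice of $g$, $s$ and $W$.} For $|\xi|\ge2$, let $g=T''^{-1}\int_0^{T''}\log|\xi(t)|\,dt$. The function $\sH g=T''^{-1}\log(|\xi(T'')|/|\xi|)$ is homogeneous of degree $0$. For large $T''$, there is $\gamma'>0$ such that $\pm\sH g\ge\gamma'$ on $\cK_\pm$. Fix an integer $s>C_0/\gamma'$. Nothing so far depends on $k_*$.

For $0\le k\le k_*$ we have $\pm\eta_k\ge s$ on $\cK_\pm$, so $\eta_k\sH g>C_0$ on $\mathcal Z\cap\Sp_\Lambda$. By compactness, this inequality holds on the part of $\mathcal Z$ over some neighborhood $O_2\subset\cB$ of $\Lambda$. Take $W\ge0$ vanishing near $\Lambda$, and positive and so large outside $O_2$ that $\eta_k\sH g+W>C_0$ on all of $\mathcal Z$. By compactness again, for large $\kappa'$,
\[
\eta_k\sH g+W+\kappa'\bigl(\sH\psi+(F\cdot\xi)^2\bigr)>C_0\qquad\text{on }\Sp .
\]
Finally, $\sH a_k=\eta_k\sH g+(2s+k_*)\,g\,\sH\psi$, where $\sH\psi\ge0$ and $g\to\infty$ as $|\xi|\to\infty$. This gives \eqref{eq:escape} with $\kappa=2\kappa'$.
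\end{proof}

\subsection{The spaces: proof of Lemma~\ref{lem:frame}(a)}

For a symbol $a(\theta,\xi)$, let $\Op(a)v=\sum_\xi a(\theta,\xi)\hat v(\xi)e^{i\theta\cdot\xi}$, where the sum runs over the frequencies of $\T$. Put $\sJ=\Op(\jxi)$ and $\|v\|_{H^t}=\|\sJ^tv\|$, where $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\T)$. An operator has \emph{order} $t$ if it is bounded from $H^{t'+t}$ to $H^{t'}$ for all $t'$. We write $S^t$ for the class of symbols with $|\partial_\theta^i\partial_\xi^ja|\le C_{ij}\jxi^{t-|j|}$. Such symbols define operators of order $t$. We use three standard facts.
\begin{itemize}[leftmargin=3em]
\item[(P1)] \emph{Calculus of variable order} \cite[Appendix~A]{FRS}; see also \cite[Section~4]{FS}. For each weight $a$, there is a pseudodifferential operator $\cA_a$ with principal symbol $e^a$ that is invertible on smooth functions and on distributions. Its inverse has principal symbol $e^{-a}$. For $a=t\log\jxi$ we take $\cA_a=\sJ^t$. Each term in the composition formula gains a factor $\jxi^{-1+\delta}$, for any $\delta>0$. Consequently:
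\begin{itemize}
\item $\cA_{a'}\cA_a^{-1}$ has order $t$ if $a'-a\le t\log\jxi+C$;
\item $\cA_aL\cA_a^{-1}-L$ has order $j-\frac12$ if $L$ is a differential operator of order $j$;
\item $\cA_aL_0\cA_a^{-1}-L_0+\Op(\sH a)$ has order $-\frac12$.
\end{itemize}
\item[(P2)] \emph{Sharp G\aa rding inequality} \cite[Theorem~18.1.14]{Hor}. If $a\in S^{1/2}$ is non-negative for large $|\xi|$, then $\re\ip{\Op(a)v}{v}\ge-C\|v\|_{H^{-1/4}}^2$ for smooth $v$.
\item[(P3)] \emph{Friedrichs' lemma} \cite[Appendix~A.1]{FS}. If $a\in S^1$ and both $v$ and $\Op(a)v$ are in $L^2$, there are smooth $v_n$ such that $v_n\to v$ and $\Op(a)v_n\to\Op(a)v$ in $L^2$.
\end{itemize}

Take $s$, $a_k$ and $W$ from Lemma~\ref{lem:escape}. Define $\cA_k=\cA_{a_k}$, $\cH_k=\cA_k^{-1}L^2$ and $\|u\|_k=\|\cA_ku\|$. We have $-s\le\eta_0\le s+k_*$ and $a_{k+j}-a_k=-j\log\jxi+O(1)$. Part (a) therefore follows from (P1). \qed

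\subsection{Energy estimates and proof of Lemma~\ref{lem:frame}(b)}

Let $\cA$ be one of the finitely many operators $\cA_k$ with $0\le k\le k_*$, or $\sJ^t$ with $t$ an integer in $[-s,2N+d]$. We write $\tilde L=\cA L\cA^{-1}$ and
\[
\mathcal E_\alpha(v)=\alpha\|v\|_{H^1}^2+\alpha^{2N-1}\|v\|_{H^N}^2 .
\]

\begin{lemma}\label{lem:diss}
One can choose $\beta$ such that, for all these $\cA$, all $\alpha\in[0,1]$ and all smooth $v,v'$,
\[
-\re\ip{\tilde B_\alpha v}{v}\ge c\,\mathcal E_\alpha(v)-C\alpha\|v\|^2,\qquad
|\ip{\tilde B_\alpha v}{v'}|\le C\,\mathcal E_\alpha(v)^{1/2}\mathcal E_\alpha(v')^{1/2}.
\]
\end{lemma}

\begin{proof}
By ellipticity, (P1) and interpolation, there are $c,C$ that do not depend on $\beta$ such that
\begin{gather*}
-\re\ip{\tilde L_1v}{v}\ge2c\|v\|_{H^1}^2-C\|v\|^2,\qquad
\re\ip{\cA(-\Delta)^N\cA^{-1}v}{v}\ge2c\|v\|_{H^N}^2-C\|v\|^2,\\
|\ip{\tilde L_jv}{v'}|\le C\|v\|_{H^{(j+1)/2}}\|v'\|_{H^{(j+1)/2}}.
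\end{gather*}
With $y=\alpha\jxi$, we have $\alpha^j\jxi^{j+1}=\alpha\jxi^2y^{j-1}$. Choose $\beta\ge1$ so that
\[
C\sum_{j=2}^{2N-2}y^{j-1}\le c\,(1+\beta y^{2N-2})\qquad\text{for all }y\ge0 .
\]
This is possible because the left-hand side vanishes at $0$ and has degree less than $2N-2$. By Parseval's identity, the terms $2\le j\le2N-2$ then contribute at most $c\alpha\|v\|_{H^1}^2+c\beta\alpha^{2N-1}\|v\|_{H^N}^2$ in absolute value. This proves the first inequality. The second follows from $\alpha^j\|v\|^2_{H^{(j+1)/2}}\le\mathcal E_\alpha(v)$, which holds for $1\le j\le2N-1$.
\end{proof}

To prove (b), take $\cA=\sJ^t$ and $v=\sJ^tu$. The operator $\tilde P_0-L_0$ is bounded on $L^2$, since $\sH\log\jxi\in S^0$. Moreover, $\re\ip{L_0v}{v}=-\frac12\ip{(\dv F)v}{v}$. Lemma~\ref{lem:diss} thus gives $c\alpha\|v\|_{H^1}^2\le C\|v\|^2-\re\ip{\tilde P_\alpha v}{v}$, which implies (b). \qed

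\begin{lemma}\label{lem:apriori}
Let $\re\lambda>-1$ and $0\le k\le k_*$. For all small $\alpha\ge0$ and all smooth $u$,
\[
\|u\|_k\le C_\lambda\bigl(\|(P_\alpha-\lambda)u\|_k+\|\cA_ku\|_{H^{-1/4}}\bigr).
\]
\end{lemma}

\begin{proof}
Let $v=\cA_ku$ and $w=\cA_k(P_\alpha-\lambda)u$. By (P1),
\begin{align}\label{eq:conj}
w=L_0v-Zv-\lambda v+\tilde B_\alpha v,
\end{align}
where $Z-\Op(\sH a_k+W)$ has order $-1/2$. The symbol $\sH a_k+W$ grows logarithmically and lies in $S^{1/4}$, so $Z$ has order $1/4$. The operator $(\sJ^{-1}L_0)^*\sJ^{-1}L_0$ has symbol $(F\cdot\xi)^2/\jxi^2$ modulo $S^{-1}$. Hence \eqref{eq:escape} and (P2) give
\begin{align}\label{eq:Z}
\re\ip{Zv}{v}\ge C_0\|v\|^2-\kappa\|L_0v\|_{H^{-1}}^2-C\|v\|_{H^{-1/4}}^2 .
\end{align}
Pair \eqref{eq:conj} with $v$. Using \eqref{eq:Z}, Lemma~\ref{lem:diss} and $C_0=3+\|\dv F\|_\infty$, we get for small $\alpha$
\begin{align}\label{eq:E1}
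\|v\|^2+c\,\mathcal E_\alpha(v)\le\|w\|\|v\|+\kappa\|L_0v\|_{H^{-1}}^2+C\|v\|_{H^{-1/4}}^2 .
\end{align}

To control $L_0v$, pair \eqref{eq:conj} with $v'=\sJ^{-1}L_0v$. As $\sJ^{-1}L_0$ has order $0$, we have $\|v'\|\le C\|v\|$ and $\mathcal E_\alpha(v')\le C\mathcal E_\alpha(v)$. Also,
\[
\ip{L_0v}{v'}=\|L_0v\|_{H^{-1/2}}^2,\qquad |\ip{(Z+\lambda)v}{v'}|\le C_\lambda\|v\|_{H^{-1/4}}\|L_0v\|_{H^{-1/2}} .
\]
With Lemma~\ref{lem:diss} and Young's inequality, this gives
\begin{align}\label{eq:E2}
\|L_0v\|_{H^{-1/2}}^2\le C_\lambda\bigl(\|w\|\|v\|+\mathcal E_\alpha(v)+\|v\|_{H^{-1/4}}^2\bigr).
\end{align}
Interpolating between $H^{-1/2}$ and $H^{-5/4}$, we have $\kappa\|L_0v\|_{H^{-1}}^2\le\varepsilon\|L_0v\|_{H^{-1/2}}^2+C_\varepsilon\|v\|_{H^{-1/4}}^2$ for all $\varepsilon>0$. Insert this and \eqref{eq:E2} into \eqref{eq:E1}, with $\varepsilon C_\lambda\le c$. We obtain $\|v\|^2\le C_\lambda(\|w\|\|v\|+\|v\|_{H^{-1/4}}^2)$, and the lemma follows.
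\end{proof}

\subsection{The unperturbed operator: proof of Lemma~\ref{lem:frame}(c)}

\emph{Meromorphic resolvent.} The operator $\cA_kP_0\cA_k^{-1}=L_0-Z$ and its formal adjoint have symbols in $S^1$, up to bounded operators. So (P3) applies to both. In particular, Lemma~\ref{lem:apriori} with $\alpha=0$ extends to $u\in\cD_k$. The embedding $L^2\subset H^{-1/4}$ is compact. Hence $\lambda-P_0:\cD_k\to\cH_k$ has closed range and finite-dimensional kernel when $\re\lambda>-1$.

By \eqref{eq:Z}, $\re\ip{(L_0-Z)v}{v}\le C\|v\|^2$ for smooth $v$, and the same holds for the formal adjoint. By (P3), both inequalities extend to the maximal domains. For large $\re\lambda$, the operator $\lambda-P_0$ is therefore injective with dense range, hence bijective. The index of a continuous family of semi-Fredholm operators is locally constant, so $\lambda-P_0$ is Fredholm of index $0$ on $\re\lambda>-1$. By the analytic Fredholm theorem, $\mathcal R(\lambda)$ is meromorphic there.

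\emph{The pole at $0$.} Let $\varphi$ be smooth. For large $\re\lambda$, the integral in \eqref{eq:res} converges in $C^{s+k_*}\subset\cH_k$ and solves $(\lambda-P_0)u=\varphi$. This proves \eqref{eq:res}. As $W\ge0$, the integral is holomorphic on $\re\lambda>0$ with values in $L^\infty$. By analytic continuation, \eqref{eq:res} holds there in the sense of distributions.

Let $u_*=\exp(-\int_0^\infty W\circ\phi_t\,dt)$. This function is non-negative, and it equals $1$ near $\Lambda$ by Lyapunov stability. We claim that
\begin{align}\label{eq:abel}
\lambda\mathcal R(\lambda)\varphi\to\mu(\varphi)\,u_*\qquad\text{as $\lambda\downarrow0$, boundedly and almost everywhere.}
\end{align}
On the compact invariant set $\T\setminus\cB$, the function $W$ is bounded below, so the limit and $u_*$ both vanish. For $\theta\in\cB$, the factor $\exp(-\int_0^tW\circ\phi_{t'}\,dt')$ equals $u_*(\theta)$ for large $t$. The claim then follows from \eqref{eq:SRB}, because Ces\`aro convergence implies Abel convergence.

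By \eqref{eq:abel}, the Laurent coefficients of $\mathcal R(\lambda)$ of order at most $-2$ vanish on smooth functions, hence on $\cH_k$. The residue $\Pi$ satisfies $\Pi\varphi=\mu(\varphi)u_*$. It follows that $u_*\in\cD_k$. Since $\ell(u_*)>0$, the formula $\mu(u)=\ell(\Pi u)/\ell(u_*)$ extends $\mu$ continuously to $\cH_k$.

Comparing the coefficients of $\lambda^{-1}$ in $(\lambda-P_0)\mathcal R(\lambda)=I$ and $\mathcal R(\lambda)(\lambda-P_0)=I$ gives $P_0u_*=0$ and $\mu(P_0u)=0$. If $u\in\cD_k$ and $P_0u=0$, then $u=\lambda\mathcal R(\lambda)u\to\mu(u)u_*$. So $u_*$ spans the kernel.

\emph{Invertibility.} The operator $P_0-\ell$ is a rank-one perturbation of $P_0$, so it has index $0$. Suppose that $P_0u=\ell(u)$. Applying $\mu$ gives $\ell(u)=0$. Then $u$ is a multiple of $u_*$, and $u=0$ because $\ell(u_*)>0$. Hence $P_0-\ell$ is bijective. \qed

\subsection{Uniform invertibility: proof of Lemma~\ref{lem:frame}(d)}\label{apx:uniform}

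Suppose that (d) fails for some $k$, whatever the choice of $C$ and $\alpha_0$. Then there are $\alpha_n\to0$ and smooth functions $u_n$ with $\|u_n\|_k=1$ and $\|(P_{\alpha_n}-\ell)u_n\|_k\to0$. Along a subsequence, $u_n$ converges weakly in $\cH_k$ to some $u$.

Since $B_{\alpha_n}u_n\to0$ in the sense of distributions, we have $P_0u=\ell(u)$. Thus $u\in\cD_k$, and $u=0$ by (c). It follows that $\ell(u_n)\to0$, and so $\|P_{\alpha_n}u_n\|_k\to0$. By compactness of $L^2\subset H^{-1/4}$, we also have $\|\cA_ku_n\|_{H^{-1/4}}\to0$. Lemma~\ref{lem:apriori} with $\lambda=0$ now gives $\|u_n\|_k\to0$, a contradiction. \qed

\end{document}
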